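# Near-Minimax Restoration of Sparse Volumes Under Any Finite Blur by Iterated Expansions of Thresholds

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how accurately a sparse three-dimensional image can be restored from blurred, noisy data. The blur is any fixed, nonzero, finitely supported kernel, with no condition on the zeros of its transfer function. The volume is supported in a cube of $N$ voxels, and the whole blurred volume is observed in white Gaussian noise of known variance. For every $\varepsilon>0$, all large $N$ and every sparsity level $k\le N$, an iterated expansion of thresholds comes within a factor $O(N^\varepsilon)$ of the worst-case error of an oracle that knows the support. It is therefore minimax up to that factor. We deduce the minimax risk, to the same accuracy, over $\ell_1$ balls and, for blurs of nonzero sum on dyadic cubes, over total-variation balls of radius at least the noise level. An iteration has polynomial cost once a data-independent dictionary is tabulated. The proof uses decoupling for smooth surfaces and the three-dimensional Kakeya theorem. For symmetric blurs with simple zeros on a surface of nonzero Gaussian curvature, the optimal error grows like $k^{4/3}$, while for large $k\le N^{1/3}$ the worst-case error of the best-tuned $\ell_1$ minimizer grows at least like $k^3$.**

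***Index Terms*—Deconvolution, sparsity, minimax risk, linear expansion of thresholds (LET), decoupling, Kakeya sets.**

## I. INTRODUCTION

### A. Problem Description

Let $Q=\{0,\dots,n-1\}^3$ and $N=n^3$. A volume $x\in\mathbb R^Q$, extended by zero to $\mathbb Z^3$, is measured through
$$y=h*x+b=Hx+b. \tag{1}$$
The real kernel $h\ne0$ has $p$ nonzero taps and does not depend on $n$. The data are recorded on $Q+\operatorname{supp}h$ and extended by zero. The noise $b$ is white and Gaussian with known variance $\sigma^2$.

Suppose that an oracle reveals the support $S$ of $x$, and let $H_S$ consist of the corresponding columns of the injective matrix $H$. Least squares is then minimax, with mean squared error (MSE) $\sigma^2\operatorname{tr}(H_S^{\mathrm T}H_S)^{-1}$. Hence every estimator has worst-case MSE at least $\sigma^2\mathcal V(k)$ over $k$-sparse volumes, where
$$\mathcal V(k)=\max_{S\subset Q,\ |S|\le k}\operatorname{tr}(H_S^{\mathrm T}H_S)^{-1}\ \ge\ k/\|h\|_2^2. \tag{2}$$
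We ask whether filters and thresholds can reach this bound without the oracle.

### B. Approaches to solve the problem

Pan and Blu [1] represent a restoration process as a linear expansion of thresholds (LET), and iterate it to minimize an $\ell_1$-regularized criterion. In the voxel basis, this criterion is
$$J(x)=\|y-Hx\|_2^2+\lambda\|x\|_1. \tag{3}$$
Their most difficult test kernel is the uniform blur, whose transfer function has many zeros. Their convergence theorem identifies the limit of the iterations. It leaves open how good a restoration such expansions can deliver.

Kalifa and Mallat [2] obtained minimax rates by thresholding in mirror wavelet bases, for filters that vanish at the highest frequencies. Johnstone and Raimondo [3] treated the one-dimensional boxcar. Regularized inversion followed by thresholding [4], [5] applies to general blurs, but has no minimax guarantee for general zero sets. In three dimensions these sets may contain saddles, ruled surfaces, cones and singular curves.

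The sharp rates of sparse regression [6] require restricted eigenvalue bounds, which spectral zeros destroy as $k$ grows. Pathak and Ma [7] find the worst-case rate over all designs with a given smallest singular value, and show that (3) can be suboptimal. This does not give the rate of an individual blur. Iosevich and Mayeli [8] use Fourier restriction to recover signals with missing frequencies. We know of no earlier determination of the minimax risk for a general three-dimensional blur.

### C. Proposed approach

We build a redundant dictionary from the transfer function. Each atom occupies a frequency region on which the blur has nearly constant gain, and has an associated ellipsoid in space. Two facts are proved.

1. A volume can concentrate its energy on a set $S$ only through atoms whose ellipsoids are substantially filled by $S$.
2. The total noise variance of those atoms is at most $N^\varepsilon\sigma^2\mathcal V(|S|)$, up to a constant.

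Alternating thresholds in the dictionary and in the voxel domain then contracts the error down to the oracle level.

The first fact uses the decoupling theorem of Guth, Maldague and Oh [9], which builds on [10], [11]. It extends to arbitrary zero sets of transfer functions a type of weighted inequality proved for strictly convex surfaces in [12], and its proof adapts refined decoupling [13]. The second fact uses the Kakeya theorem of Wang and Zahl [14]. The algorithm borrows from polyhedral estimation [15] and iterative hard thresholding [16].

### D. Organization of the paper

Section II collects the analytic tools. Section III gives the dictionary, the algorithm and the main theorem. Section IV presents consequences and an explicit example, and Section V concludes. Proofs are in the Appendix.

## II. BASIC INGREDIENTS

Write $\mathbb B$ for the closed unit ball, $I=[-\frac12,\frac12]^3$, and $\hat h(\xi)=\sum_jh(j)e^{-2\pi\mathrm i j\cdot\xi}$. A sequence in $\ell_2(\mathbb Z^3)$ is identified with its interpolant having spectrum in $I$. For a Borel set $E$, the function $f_E$ has Fourier transform $1_E\hat f$. Unmarked norms are $\ell_2$, $L^2$ or operator norms.

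Constants in $\lesssim$ may depend on $h$ and on the small exponents chosen below. They never depend on $n$, $k$, $\sigma$ or the volume.

### A. Local normalization of the blur

By John's theorem, each convex body $C\subset I$ satisfies
$$\xi_C+A_C\mathbb B\subset C\subset \xi_C+3A_C\mathbb B$$
for a symmetric positive definite $A_C$ with $\|A_C\|\le\frac12$. Put
$$\eta_C=\max_{\xi\in\mathbb B}|\hat h(\xi_C+A_C\xi)|,\qquad F_C(\xi)=\hat h(\xi_C+A_C\xi)/\eta_C .$$

Turán's lemma [17] states that a sum $P$ of $p$ exponentials with real frequencies obeys $\sup_{I_1}|P|\le(c|I_1|/|I_0|)^{p-1}\sup_{I_0}|P|$ for intervals $I_0\subset I_1$, with $c$ absolute. Applying it along lines gives
$$|F_C(\xi)|\lesssim(1+|\xi|)^p,\qquad\text{hence}\qquad \eta_C\gtrsim\|A_C^{-1}\|^{-p}. \tag{4}$$

### B. Decoupling

**Theorem A** (from [9]). *Let $\phi:\mathbb R^2\to\mathbb R$ be smooth and $\kappa>0$. There is a constant $c$ such that, for all small $\delta$, a finite family of closed parallelograms $P$ has the following properties. No point lies in more than $c\delta^{-\kappa}$ of them. On each $P$, the function $\phi$ is within $c\delta$ of its tangent plane at any point of $P$. Finally,*
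$$\|f\|_4\le c\,\delta^{-\kappa}\Big(\sum_P\|f_{P\times\mathbb R}\|_4^2\Big)^{1/2}$$
*whenever $f$ has spectrum in $\{(\xi',\xi_3):\xi'\in[0,1]^2,\ |\xi_3-\phi(\xi')|\le\delta\}$.*

We need a version that is local in space, allows singularities, and is uniform over the functions $F_C$.

Fix $\alpha\in(0,1)$. A *$D$-splitting* consists of a bounded open set $U$, a number $\rho\in(0,1]$, and finitely many Borel sets $E_j$ contained in convex bodies $C_j$ of volumes $v_j\le\frac12$, such that
$$\sum_jv_j^\alpha1_{C_j}\le\frac1D, \tag{5}$$
$$\|\zeta f\|_4^2\le\frac1D\sum_jv_j^{-\alpha}\|\zeta f_{E_j}\|_4^2. \tag{6}$$
Here (6) must hold for all $f\in L^2$ with $f=f_U$ and all Schwartz functions $\zeta$ with spectrum in $\rho\mathbb B$.

**Lemma 1.** *For every $\alpha$ and $D\ge1$ there are $c_0>0$ and a finite list of $D$-splittings, with a common $\rho$, such that for every convex body $C\subset I$ one of them satisfies $|F_C|\ge c_0$ on $3\mathbb B\setminus U$.*

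*Proof:* See Appendix A-A. ∎

### C. Unions of ellipsoids

A $\delta$-tube is a cylinder of radius $\delta$ and length 1.

**Theorem B** (from [14]). *For every $\kappa>0$ there is $K$ such that the following holds for all small $\delta$. If $\delta$-tubes $T$ in the unit ball of $\mathbb R^3$ have $\delta$-separated directions, and measurable sets $Y(T)\subset T$ satisfy $|Y(T)|\ge\mu|T|$, then $|\bigcup Y(T)|\ge\delta^\kappa\mu^K\sum|T|$.*

**Lemma 2.** *For every $\kappa>0$ there is $K\ge1$ with this property. Let $Z\subset\mathbb R^3$ be measurable and $\mu\in(0,1]$. Any finite union of ellipsoids with semi-axes in $[1,R]$, in each of which $Z$ has density at least $\mu$, has volume $\lesssim R^\kappa\mu^{-K}|Z|$.*

*Proof:* See Appendix A-B. ∎

## III. ITERATIVE LET RESTORATION

### A. Selection of the bases

Apply Lemma 1 with the absolute constant $D\ge2$ specified in Appendix A-C. We grow a tree whose nodes $\tau$ carry a Borel set $E_\tau$, a convex body $C_\tau\supset E_\tau$ and a number $v_\tau$. We write $\xi_\tau,A_\tau,\eta_\tau$ for the quantities attached to $C_\tau$. The root carries $(I,I,1)$.

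If $v_\tau\le N^{-2}$, the node is *terminal* and we set $\Omega_\tau=E_\tau$. Otherwise, take the splitting that Lemma 1 assigns to $C_\tau$, and denote by primes the images of its sets under $\xi\mapsto\xi_\tau+A_\tau\xi$. Set $\Omega_\tau=E_\tau\setminus U'$, and give $\tau$ the children
$$\big(E_\tau\cap U'\cap E_j',\ \ C_\tau\cap C_j',\ \ v_\tau v_j\big),$$
omitting those whose convex set has zero volume.

The tree is finite, $|C_\tau|\le v_\tau$, and $v_\tau\gtrsim N^{-2}$. At nonterminal nodes, $|\hat h|\ge c_0\eta_\tau$ on $\Omega_\tau$. By (5), the sum of $v_\tau^\alpha1_{C_\tau}$ over generation $g$ is at most $2^{-g}$. Therefore
$$\sum_\tau1_{C_\tau}\lesssim N^{2\alpha},\qquad \sum_\tau\det A_\tau\lesssim N^{2\alpha}. \tag{7}$$

For each pair $T=(\tau,a)$ with $a\in(8A_\tau)^{-1}\mathbb Z^3$, define an atom $\varphi_T$ and its *filling* by a set $S\subset\mathbb Z^3$:
$$\hat\varphi_T(\xi)=\frac{1_{\Omega_\tau}(\xi)e^{-2\pi\mathrm i a\cdot\xi}}{(\det A_\tau)^{1/2}},\qquad d_S(T)=\sum_{i\in S}\frac{\det A_\tau}{(1+|A_\tau(i-a)|)^{4}}.$$
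Put $\eta_T=\eta_\tau$. Parseval's identity on $\xi_\tau+A_\tau[-4,4]^3$, together with (7), gives
$$\sum_T|\langle f,\varphi_T\rangle|^2\le B\|f\|^2,\qquad 1\le B\lesssim N^{2\alpha}. \tag{8}$$
Comparing sums with integrals gives
$$d_S(T)\lesssim1,\qquad\sum_Td_S(T)\lesssim N^{2\alpha}|S|. \tag{9}$$

The next two propositions are the facts announced in Section I-C.

**Proposition 1.** *For all $f\in\ell_2(\mathbb Z^3)$ and $S\subset\mathbb Z^3$,*
$$\|f\|_{\ell_2(S)}^4\lesssim N^{6\alpha}\|f\|^2\sum_Td_S(T)\,|\langle f,\varphi_T\rangle|^2. \tag{10}$$

*Proof:* See Appendix A-C. ∎

Let $Q^*=\mathbb Z^3\cap[-n,n]^3$.

**Proposition 2.** *For every $\gamma\in(0,1)$ there is $\beta\in(0,\gamma/20]$ such that the following holds with $\alpha=\beta/10$, $\mu=N^{-\beta}$ and $n$ large. If $1\le k\le N$, $S\subset Q^*$ and $|S|\le k/\mu$, then*
$$\sum_{T:\ d_S(T)\ge\mu}\eta_T^{-2}\lesssim N^{(2p+7)\gamma}\,\mathcal V(k). \tag{11}$$
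*Moreover, $\eta_T\gtrsim N^{-p}$ whenever $d_{Q^*}(T)\ge\mu$.*

*Proof:* See Appendix A-D. ∎

### B. The algorithm

Given $\varepsilon\in(0,1)$, take $\gamma=\varepsilon/(2p+8)$ and the corresponding $\beta,\alpha,\mu$. Keep only the dictionary
$$\mathcal D=\{T:d_{Q^*}(T)\ge\mu\}.$$
By (9), $|\mathcal D|\lesssim N^{1+2\alpha+\beta}$. Atoms of terminal nodes have filling $\lesssim1/N$, so for large $n$ they are not in $\mathcal D$.

For $T\in\mathcal D$, define $g_T$ by $\hat g_T=\hat\varphi_T/\overline{\hat h}$. Then
$$\langle Hu,g_T\rangle=\langle u,\varphi_T\rangle,\qquad\|g_T\|\lesssim1/\eta_T.$$
Let $\theta_t(z)=z\max(1-t/|z|,0)$ be the complex soft threshold, and put
$$t_T=2\sigma\|g_T\|\sqrt{(2p+4)\log N},\qquad r_T(u)=\theta_{t_T}\big(\langle y-Hu,g_T\rangle\big).$$
Each node contributes one elementary processing,
$$\mathbf F_\tau(u)=\operatorname{Re}\sum_{T=(\tau,a)\in\mathcal D}r_T(u)\,\varphi_T\big|_Q .$$
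It inverts the blur on $\Omega_\tau$, thresholds the result and resynthesizes it. Let $\mathcal T_k$ keep the $k$ largest entries of a vector in magnitude.

> **Algorithm 1.** Set $x^{(0)}=0$ and $M=\lceil1/\mu\rceil$. For $l=0,1,\dots$:
>
> 1. Starting from $u_0=x^{(l)}$, compute $u_{j+1}=u_j+B^{-1}\sum_\tau\mathbf F_\tau(u_j)$ for $0\le j<M$.
> 2. Among $u_0,\dots,u_{M-1}$, choose $u$ with the smallest $\sum_{T\in\mathcal D}|r_T(u)|^2$.
> 3. Set $x^{(l+1)}=\mathcal T_k(u)$.

Unlike in [1], the weights of the expansion are fixed and do not minimize $J$. Section IV-B shows that convergence to the minimizer of $J$ would be incompatible with the next theorem.

### C. Optimality of the scheme

**Theorem 1.** *Let $h\neq0$ be any finitely supported real kernel on $\mathbb Z^3$, and let $\varepsilon\in(0,1)$. In model (1), for $n\ge n_0(h,\varepsilon)$, all $1\le k\le N$ and all $x\in\mathbb R^Q$,*
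$$\mathbb E\|x^{(l)}-x\|^2\lesssim4^{-l}\|x\|^2+\|x-\mathcal T_kx\|^2+N^\varepsilon\sigma^2\mathcal V(k). \tag{12}$$
*Moreover,*
$$\sigma^2\mathcal V(k)\le\inf_{\tilde x}\ \sup_{\|x\|_0\le k}\mathbb E\|\tilde x(y)-x\|^2\lesssim N^\varepsilon\sigma^2\mathcal V(k), \tag{13}$$
*and Algorithm 1, stopped at a suitable index depending on $\|y\|$, attains the upper bound.*

*Proof:* See Appendix A-E. ∎

*Remark 1.* The proof allows three changes, with $\mathcal V(k)$ unchanged on the right of (12). The noise may be any centered Gaussian vector with covariance at most $\sigma^2$ times the identity. The volume and the iterates may live on any fixed subset of $Q^*$. And $\mathcal T_k$ may be replaced by $\mathcal T_{wk}$ for a fixed integer $w$, on which $n_0$ then depends.

## IV. CONSEQUENCES AND EXAMPLES

### A. $\ell_1$ balls, total variation and wavelets

Let $\mathrm{TV}(x)=\sum_{j=1}^3\|\nabla_jx\|_1$, with finite differences taken on all of $\mathbb Z^3$. Define
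$$\mathcal R(R)=\max_{1\le k\le N}\min\{R^2/k,\ \sigma^2\mathcal V(k)\}.$$

**Corollary 1.** *In the setting of Theorem 1, the minimax MSE over $\{\|x\|_1\le R\}$ is $\gtrsim\mathcal R(R)$ and $\lesssim N^\varepsilon\mathcal R(R)$. The same bounds hold over $\{\mathrm{TV}(x)\le R\}$ if $\hat h(0)\ne0$, $R\ge\sigma$ and $n$ is a power of two.*

*Proof:* See Appendix A-F. ∎

Synthesis sparsity is also covered. Suppose that $WW^{\mathrm T}$ is the identity and that $W$ has at most $w$ nonzero entries in each row and column. This holds for an orthogonal or tight-frame wavelet transform with finite filters and a fixed number of stages.

The class $\{Wc:\|c\|_0\le k\}$ contains all $\lfloor k/w\rfloor$-sparse volumes and consists of $wk$-sparse ones. By Remark 1, for $w\le k\le N$, Algorithm 1 is minimax on this class up to $O(N^\varepsilon)$.

### B. A blur with curved zeros

**Proposition 3.** *Suppose that $h$ is symmetric and that the zero set of $\hat h$ is a nonempty surface on which neither $\nabla\hat h$ nor the Gaussian curvature vanishes.*

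1. *$\mathcal V(k)\asymp k^{4/3}$ for $1\le k\le N$.*
2. *Let $x_\lambda$ minimize (3). For $k_0(h)\le k\le n$, some $k$-sparse $x$ satisfies $\mathbb E\inf_{\lambda>0}\|x_\lambda-x\|^2\gtrsim\sigma^2k^3$.*

*Proof:* See Appendix A-G. ∎

An example is the seven-point blur with weight 5 at the center and weight 1 at its six neighbors. For such blurs, the risk in Corollary 1 is $\mathcal R(R)\asymp R^{8/7}\sigma^{6/7}$ when $\sigma\le R\le\sigma N^{7/6}$.

### C. Algorithm complexity analysis

The dictionary depends only on $h$, $n$ and $\varepsilon$. Once it is tabulated, an outer iteration takes $O(MN|\mathcal D|)=O(N^{2+\varepsilon})$ arithmetic operations. After $O(\log(2+\|x\|/\sigma))$ outer iterations, the first term of (12) is absorbed by the last.

The finite list in Lemma 1 comes from a compactness argument, so the constants are not explicit. We make no claim about practical speed.

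## V. CONCLUSION

For every finite blur of a volume in model (1), ignorance of the support costs at most a factor $O(N^\varepsilon)$ in worst-case MSE, at every sparsity level. Iterated filters and thresholds achieve this, although the minimizer of the usual $\ell_1$ criterion need not.

We do not know whether $N^\varepsilon$ can be replaced by a power of $\log N$. The problem also remains open in four or more dimensions, since Theorems A and B are both three-dimensional.

## APPENDIX A: PROOFS AND DERIVATIONS

### A. Proof of Lemma 1

Call a compact set $X$ *splittable* if, for every $D$, there is a $D$-splitting with $U\supset X$.

*Gluing.* Suppose that two $2D$-splittings have open sets $U_1$ and $U_2$. Write $f=f_{U_1}+f_{U_2\setminus U_1}$ and use $\|u+v\|_4^2\le2\|u\|_4^2+2\|v\|_4^2$. This gives a $D$-splitting on $U_1\cup U_2$. Its Borel sets are the $E_j\cap U_1$ from the first splitting and the $E_j\setminus U_1$ from the second.

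Hence $X$ is splittable if some $X_0$ is splittable and $X\setminus U$ is splittable for every open $U\supset X_0$. In particular, finite unions of splittable sets are splittable.

*Smooth patches.* After a rigid motion, let $X$ lie in the graph of a smooth $\phi$ over $[\frac13,\frac23]^2$. Apply Theorem A with $\kappa=\alpha/4$. Choose a neighborhood $U$ of $X$ and $\rho\le\delta$ so small that $U+\rho\mathbb B$ lies in the region allowed there.

Let $P^\rho$ be the closed $\rho$-neighborhood of $P$. There are finitely many compact sets $P$, so for small $\rho$ the $P^\rho$ have the same maximal overlap. Put $E_P=U\cap(P^\rho\times\mathbb R)$ and discard the empty sets. Then
$$(\zeta f)_{P\times\mathbb R}=(\zeta f_{E_P})_{P\times\mathbb R}.$$
Projection onto $P\times\mathbb R$ is a product of four half-space multipliers, so its norm on $L^4$ is bounded by an absolute constant. Therefore
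$$\|\zeta f\|_4^2\lesssim\delta^{-\alpha/2}\sum_P\|\zeta f_{E_P}\|_4^2 .$$

The set $E_P$ lies in a slab $C_P$ of vertical thickness $O(\delta)$ over the convex set $P^\rho\cap[-1,2]^2$. These slabs have volume $O(\delta)$ and overlap $O(\delta^{-\alpha/4})$. For small $\delta$, both (5) and (6) follow.

*Analytic zero sets.* Let $F\not\equiv0$ be entire. Let $X_r$ be the set of points of $3\mathbb B$ where all derivatives of $F$ of order less than $r$ vanish. These compact sets decrease and have empty intersection, so $X_r=\emptyset$ for large $r$.

At a point of $X_r\setminus X_{r+1}$, the real or imaginary part of some derivative of order $r-1$ has nonzero gradient, and it vanishes on $X_r$. Thus, for open $U\supset X_{r+1}$, the compact set $X_r\setminus U$ is a finite union of compact subsets of smooth patches. Downward induction shows that the zero set $X_1$ is splittable.

*Uniformity.* The functions $F_C$ obey (4) and have spectrum in a fixed ball. They are reproduced by convolution with one Schwartz function, so they are locally equicontinuous. Their closure under locally uniform convergence is therefore compact. Each member $F$ of the closure is entire by the Paley–Wiener–Schwartz theorem, and $\max_{\mathbb B}|F|=1$.

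For each such $F$, choose a $D$-splitting whose $U$ contains the zeros of $F$ in $3\mathbb B$. On $3\mathbb B\setminus U$, all functions sufficiently close to $F$ are uniformly bounded away from zero. A finite subcover gives the list and $c_0$, and we take the smallest $\rho$. ∎

### B. Proof of Lemma 2

*Tubes of one size.* Let $X$ be the set of centers of $\delta$-tubes in which $Z$ has density greater than $\mu$. We show that
$$|X|\lesssim\delta^{-\kappa}\mu^{-K'}|Z| \tag{14}$$
for some $K'(\kappa)$, using the projective transformation of [18].

Tile space by unit cubes. It suffices to bound the part of $X$ in one cube by the measure of $Z$ in a bounded neighborhood of that cube. We may assume that $\delta$ is small, since otherwise a single tube gives the bound. At the cost of a factor 3, assume that the unit direction of each tube has third component at least $1/\sqrt3$.

Some horizontal slice of $X$ has area $\gtrsim|X|$. Move it to height zero, and choose in it $\gtrsim|X|\delta^{-2}$ points $(w,0)$ that are $\delta$-separated, with $w$ bounded. The tube centered at $(w,0)$ lies in
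$$\{(w+sv_w+O(\delta),\,s):|s|\le1\},\qquad |v_w|\le\sqrt2 .$$
Its horizontal sections have area $O(\delta^2)$. So, after a reflection if necessary, half of these tubes contain a part of $Z$ of volume $\gtrsim\mu\delta^2$ in the region $c\mu\le s\le1$.

On this region apply $(z,s)\mapsto(z/s,1/s)$, whose Jacobian lies between 1 and $O(\mu^{-4})$. Then contract by a small multiple of $\mu$. Each selected part is carried into a $\delta$-tube in the unit ball with direction $(w,1)$, where it has density $\gtrsim\mu^4$. A fixed fraction of these directions are $\delta$-separated. Theorem B yields $\mu^{-4}|Z|\gtrsim\delta^\kappa\mu^{4K}|X|$, which is (14).

*Ellipsoids.* Let $\mathcal Mg(z)$ be the supremum of the averages of $g$ over cylinders centered at $z$, of radius 1 and dyadic length in $[2,12R]$. Rescaling (14) and summing over the lengths gives
$$|\{\mathcal M1_Z>\mu\}|\lesssim R^\kappa\mu^{-K'}|Z|.$$

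For an ellipsoid $\mathcal E$ with semi-axes $r_j\in[1,R]$, take three such cylinders along its axes, with lengths in $[6r_j,12r_j]$. The convolution of their normalized indicators is $\gtrsim1/|\mathcal E|$ on $\mathcal E-\mathcal E$. Hence $\mathcal M^31_Z\gtrsim\mu$ on each ellipsoid in the lemma.

For $0\le g\le1$ we have $\{\mathcal Mg>t\}\subset\{\mathcal M1_{\{g>t/2\}}>t/2\}$. Three applications of the last display, with $\kappa/3$ in place of $\kappa$, finish the proof. ∎

### C. Proof of Proposition 1

Define
$$q_\tau(z)=\int\frac{|f_{\Omega_\tau}(z-u)|^2\det A_\tau}{(1+\rho|A_\tau u|)^{4}}\,du,\qquad m_\tau=q_\tau+\sum_{\tau'\text{ child of }\tau}m_{\tau'} .$$
The spectrum of $f_{\Omega_\tau}$ lies in $\xi_\tau+3A_\tau\mathbb B$. A reproducing kernel and the Cauchy–Schwarz inequality therefore give
$$|f_{\Omega_\tau}|^2\lesssim q_\tau. \tag{15}$$

If $\nu$ is a descendant of $\tau$, then $C_\nu\subset C_\tau$, and so $|A_\nu u|\le3|A_\tau u|$. Consequently each weight $m\in\{q_\tau,m_\tau,m_{\tau'}\}$ satisfies
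$$m(z+u)\le(1+3\rho|A_\tau u|)^4\,m(z). \tag{16}$$

Fix a nonzero Schwartz function $\zeta_0$ with spectrum in $\mathbb B$, and set $\zeta_a(z)=\zeta_0(\rho A_\tau(z-a))$. By (16), each of these weights that is not identically zero satisfies
$$\frac1{c_1m(z)}\le\rho^3\det A_\tau\int\frac{|\zeta_a(z)|^4}{m(a)}\,da\le\frac{c_1}{m(z)}. \tag{17}$$
The constant $c_1\ge1$ depends only on $\zeta_0$, and in particular not on $\rho$. We take $D=2c_1$ in the construction of the tree.

At a nonterminal node, (6) and an affine change of variables give
$$\|\zeta_af_{E_\tau}\|_4^2\le2\|\zeta_af_{\Omega_\tau}\|_4^2+\frac2D\sum_{\tau'}\Big(\frac{v_\tau}{v_{\tau'}}\Big)^{\alpha}\|\zeta_af_{E_{\tau'}}\|_4^2 .$$
By induction from the terminal nodes, $m_\tau\equiv0$ implies $f_{E_\tau}=0$. Terms with a zero weight can thus be omitted. Squaring and applying Cauchy–Schwarz with the weights $q_\tau(a)$ and $m_{\tau'}(a)$, we obtain
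$$\frac{\|\zeta_af_{E_\tau}\|_4^4}{m_\tau(a)}\le4\frac{\|\zeta_af_{\Omega_\tau}\|_4^4}{q_\tau(a)}+\frac4{D^2}\sum_{\tau'}\Big(\frac{v_\tau}{v_{\tau'}}\Big)^{2\alpha}\frac{\|\zeta_af_{E_{\tau'}}\|_4^4}{m_{\tau'}(a)} .$$

Put $\Phi_\tau=\int|f_{E_\tau}|^4/m_\tau$. Integrate in $a$ and use (15), (17) and $4c_1^2/D^2=1$:
$$\Phi_\tau\le c\|f_{\Omega_\tau}\|^2+\sum_{\tau'}(v_\tau/v_{\tau'})^{2\alpha}\Phi_{\tau'} .$$
At a terminal node the same bound holds with an empty sum, by (15). No constant multiplies the sum, so the recursion can be unrolled through all generations. With (7), this gives
$$\Phi_{\rm root}\lesssim\sum_\tau v_\tau^{-2\alpha}\|f_{\Omega_\tau}\|^2\lesssim N^{6\alpha}\|f\|^2 .$$

Write $m=m_{\rm root}$. Since $f$ has spectrum in $I$, we have $|f(i)|^4\lesssim\int|f(z)|^4(1+|z-i|)^{-10}dz$. By (16), it follows that $\sum_i|f(i)|^4/m(i)\lesssim\Phi_{\rm root}$. Cauchy–Schwarz now gives
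$$\|f\|_{\ell_2(S)}^4\lesssim N^{6\alpha}\|f\|^2\sum_{i\in S}\sum_\tau q_\tau(i).$$

Finally, the lattice $(8A_\tau)^{-1}\mathbb Z^3$ oversamples $f_{\Omega_\tau}$. The sampling formula with a Schwartz kernel yields
$$q_\tau(z)\lesssim\sum_a|f_{\Omega_\tau}(a)|^2(1+|A_\tau(z-a)|)^{-4}.$$
Because $|f_{\Omega_\tau}(a)|^2=\det A_\tau\,|\langle f,\varphi_T\rangle|^2$, this proves (10). ∎

### D. Proof of Proposition 2

Let $K$ be given by Lemma 2 for $\kappa=\gamma/4$. Set $\beta=\gamma/(16K+4)$ and $L=N^\gamma$. Call $T$ *heavy* if $d_S(T)\ge\mu$.

*Step 1: heavy atoms occupy little space.* Points with $|A_\tau(i-a)|>r$ contribute $O(1/r)$ to $d_S(T)$. Take $r$ to be a large multiple of $1/\mu$. For heavy $T$, at least $\mu/(2\det A_\tau)$ points of $S$ then satisfy $|A_\tau(i-a)|\le r$. Hence $Z=S+I$ has density $\gtrsim\mu^4$ in
$$\mathcal E_T=a+(r+1)A_\tau^{-1}\mathbb B .$$

The set $Z$ has diameter $O(n)$. So $\mathcal E_T$ has semi-axes $O(n\mu^{-4})$, which are at most $N$, and it lies within distance $O(n\mu^{-4})$ of the origin. This argument does not use the bound on $|S|$. Applied to $S=Q^*$, it proves the last assertion of the proposition, by (4).

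By Lemma 2, the union $Y$ of the heavy ellipsoids satisfies
$$|Y|\lesssim N^{\gamma/4}\mu^{-4K-1}k=N^{\gamma/2}k. \tag{18}$$

*Step 2: short atoms.* If $\|A_\tau^{-1}\|\le L$, then $\eta_T\gtrsim L^{-p}$ by (4). By (9) there are $\lesssim N^{2\alpha}k/\mu^2$ heavy atoms. The short ones therefore contribute $\lesssim L^{2p+1}k\lesssim L^{2p+1}\mathcal V(k)$ to (11). From now on, consider only heavy atoms with $\|A_\tau^{-1}\|>L$.

*Step 3: a common support of size at most $k$.* Let $z_0$ be the center of $Q$. Put $a'=z_0+a/L$, and obtain $A_\tau'$ from $LA_\tau$ by capping its eigenvalues at 1. Fix a smooth $\chi\ge0$ that equals 1 on $\mathbb B$ and is supported in $2\mathbb B$. Define
$$u_T(i)=\chi\big(A_\tau'(i-a')\big)e^{2\pi\mathrm i\xi_\tau\cdot i},$$
and let $S'\subset\mathbb Z^3$ be the union of the supports of the $u_T$.

With $Y_0=\bigcup_T(a+2A_\tau^{-1}\mathbb B)$, we have
$$S'+I\subset z_0+L^{-1}(Y_0+3L\mathbb B).$$
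Since $\mu^{-4}/L\to0$, Step 1 gives $S'\subset Q$ for large $n$.

Each $z\in Y_0$ satisfies $z+2A_\tau^{-1}\mathbb B\subset Y$ for one of the atoms considered. This ellipsoid has all semi-axes at least 4 and one larger than $2L$. Hence $|Y\cap(z+L\mathbb B)|\gtrsim L$. A maximal $2L$-separated subset of $Y_0$ thus has $\lesssim|Y|/L$ points, so $|Y_0+3L\mathbb B|\lesssim L^2|Y|$. By (18),
$$|S'|\lesssim|Y|/L\lesssim N^{-\gamma/2}k,$$
and therefore $|S'|\le k$ for large $n$.

*Step 4: the oracle error on $S'$.* Since $\|A_\tau^{-1}A_\tau'\|\le L$, (4) gives
$$\|h*u_T\|_\infty\le\int|\hat h(\xi_\tau+A_\tau'w)|\,|\hat\chi(w)|\,dw\lesssim L^p\eta_T .$$
The support of $h*u_T$ has $\lesssim1/\det A_\tau'$ points, so $\|Hu_T\|^2\lesssim L^{2p}\eta_T^2/\det A_\tau'$.

Fix a Schwartz function $\psi\ge0$ with spectrum in $\mathbb B$ and $\psi\ge1$ on $2\mathbb B$. Set
$$\psi_T(i)=(\det A_\tau)^{1/2}\psi\big(A_\tau(i-a')\big)e^{2\pi\mathrm i\xi_\tau\cdot i}.$$
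There are $\gtrsim1/\det A_\tau'$ lattice points with $|A_\tau'(i-a')|\le1$. Thus $|\langle\psi_T,u_T\rangle|\gtrsim(\det A_\tau)^{1/2}/\det A_\tau'$, and
$$|\langle\psi_T,u_T\rangle|^2/\|Hu_T\|^2\gtrsim L^{-2p-3}\eta_T^{-2}.$$

The spectrum of $\psi_T$ lies in $C_\tau$, and $a'\in z_0+(8LA_\tau)^{-1}\mathbb Z^3$. By Parseval's identity and (7), $\sum_T|\langle f,\psi_T\rangle|^2\le B'\|f\|^2$ with $B'\lesssim L^3N^{2\alpha}$.

Let $G=H_{S'}^{\mathrm T}H_{S'}$ and restrict the $\psi_T$ to $S'$. Then
$$B'\operatorname{tr}G^{-1}\ge\sum_T\langle G^{-1}\psi_T,\psi_T\rangle\ge\sum_T\frac{|\langle\psi_T,u_T\rangle|^2}{\|Hu_T\|^2}. \tag{19}$$
Since $\operatorname{tr}G^{-1}\le\mathcal V(k)$, these atoms contribute $\lesssim L^{2p+7}\mathcal V(k)$ to (11). ∎

### E. Proof of Theorem 1

*Noise.* For $T\in\mathcal D$ put $\nu_T=\langle b,g_T\rangle$ and $s_T=(|\nu_T|-t_T)_+$, and let $\Xi=\sum_Ts_T^2$. The real and imaginary parts of $\nu_T$ are Gaussian with variance at most $\sigma^2\|g_T\|^2$. Integrating their tails gives
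$$\mathbb Es_T^2\le16\sigma^2\|g_T\|^2N^{-2p-4}.$$
Since $\|g_T\|\lesssim N^p$ and $|\mathcal D|\lesssim N^2$, we obtain $M\,\mathbb E\Xi\lesssim\sigma^2$. The remaining estimates hold for every realization of the noise.

*Inner iterations.* Put $w_T=\langle x-u_j,\varphi_T\rangle$, so that $r_T=\theta_{t_T}(w_T+\nu_T)$. The identity $\operatorname{Re}\bar r_T(w_T+\nu_T)=|r_T|^2+t_T|r_T|$ implies
$$\operatorname{Re}\bar r_Tw_T\ge|r_T|^2-s_T|r_T|.$$
Expanding the square and using (8), we find
$$\|x-u_{j+1}\|^2\le\|x-u_j\|^2-\frac1{2B}\sum_T|r_T(u_j)|^2+\frac{2\Xi}B .$$
Let $\Delta^2=\|x-x^{(l)}\|^2+2M\Xi$. Summing over $j$ shows that the selected iterate $u$, with error $e=x-u$, satisfies
$$\|e\|\le\Delta,\qquad\sum_T|r_T(u)|^2\le2B\Delta^2/M. \tag{20}$$

*Error on a small set.* Let $S=\operatorname{supp}\mathcal T_ku\cup\operatorname{supp}\mathcal T_kx$. For large $n$ we have $|S|\le k/\mu$, also under the changes of Remark 1. Every atom that is heavy for $S$ belongs to $\mathcal D$ and satisfies
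$$|\langle e,\varphi_T\rangle|\le|r_T(u)|+2t_T+s_T.$$
By Proposition 2, the sum of $t_T^2$ over these atoms is at most a deterministic number
$$\Theta^2\lesssim\sigma^2N^{(2p+7)\gamma}\mathcal V(k)\log N .$$

The other atoms contribute at most $\mu B\Delta^2$ to the sum in (10), by (8). Proposition 1, (9), (20) and $\Xi\le\Delta^2/M$ therefore give
$$\|e\|_{\ell_2(S)}^4\lesssim N^{6\alpha}\Delta^2\big(\mu B\Delta^2+\Theta^2\big).$$
Here $N^{6\alpha}\mu B\lesssim N^{-\beta/5}\to0$. For large $n$, it follows that
$$\|e\|_{\ell_2(S)}\le\Delta/4+cN^{3\alpha}\Theta .$$

*Outer iterations.* The vector $\mathcal T_ku$ is a best $k$-term approximation of $1_Su$. Hence $\|\mathcal T_ku-\mathcal T_kx\|\le2\|1_Su-\mathcal T_kx\|$, and
$$\begin{aligned}\|x^{(l+1)}-x\|&\le2\|e\|_{\ell_2(S)}+3\|x-\mathcal T_kx\|\\&\le\tfrac12\|x^{(l)}-x\|+\sqrt{M\Xi}+2cN^{3\alpha}\Theta+3\|x-\mathcal T_kx\|.\end{aligned}$$
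Iterate this bound, square, and take expectations. Since $N^{6\alpha}\log N\lesssim N^\gamma$, we obtain (12).

The lower bound in (13) was noted in Section I-A. For the upper bound, let $s_{\min}>0$ be the smallest singular value of $H$, and stop at the first $l$ with $2^{-l}(\|y\|+\sigma\sqrt N)\le\sigma s_{\min}$. Since $s_{\min}\|x\|\le\|y\|+\|b\|$, we have $\mathbb E\,4^{-l}\|x\|^2\lesssim\sigma^2$. The recursion holds for every realization, so it applies to this random index. ∎

### F. Proof of Corollary 1

*Lower bounds.* Fix $k$ and a set $S$ attaining (2). Let $s_j^2$ be the eigenvalues of $H_S^{\mathrm T}H_S$. In the eigenbasis, give $x$ independent equiprobable coordinates $\pm a\sigma/s_j$, where
$$a^2=\min\{1,\ R^2/(k\sigma^2\mathcal V(k))\}.$$
Then $\|x\|_1\le\sqrt k\|x\|\le R$. Each coordinate is observed independently with signal-to-noise ratio $a\le1$, so the Bayes risk is $\gtrsim a^2\sigma^2\mathcal V(k)$. Maximizing over $k$ gives $\mathcal R(R)$. The total-variation ball contains the $\ell_1$ ball of radius $R/6$, which gives the second lower bound.

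*Upper bound on the $\ell_1$ ball.* If $R^2<\sigma^2\mathcal V(1)$, use the zero estimator. Otherwise take the largest $k$ with $\sigma^2\mathcal V(k)\le R^2/k$, so that $\sigma^2\mathcal V(k)\le\mathcal R(R)$. The tail in (12) vanishes if $k=N$. If $k<N$, it is at most $R^2/k\le2R^2/(k+1)\le2\mathcal R(R)$.

*Upper bound on the total-variation ball.* We have $\nabla_jy=h*\nabla_jx+\nabla_jb$, where the noise covariance is at most $4\sigma^2$ times the identity. The vector $\nabla_jx$ has $\ell_1$ norm at most $R$ and lives on a fixed set of at most $2N$ points of $Q^*$. By Remark 1 with $w=2$, it can be estimated with MSE $\lesssim N^\varepsilon\mathcal R(R)$.

Fix a small ball around the zero frequency on which $|\hat h|$ is bounded below. Outside it, recover $\hat x$ from the three estimated differences by bounded multipliers. Inside it, use $\hat y/\hat h$. Restricted to $Q$, the result is $x+e_1+e_2$, where $\mathbb E\|e_1\|^2\lesssim N^\varepsilon\mathcal R(R)$ and $e_2$ is centered Gaussian with covariance $O(\sigma^2)$.

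By the discrete Poincaré inequality, the Haar coefficients $c_i$ of $x$ at scale $2^j$ have $\ell_1$ norm $\lesssim2^{-j/2}R$. The constant coefficient is at most $N^{-1/2}nR$ in magnitude. Thus $\sum|c_i|\lesssim R$.

Soft-threshold the Haar coefficients at a large multiple of $\sigma\sqrt{\log N}$. This map is nonexpansive, so the standard coordinatewise risk bound [19] gives MSE
$$\lesssim\mathbb E\|e_1\|^2+\log N\Big(\sigma^2+\sum_i\min(c_i^2,\sigma^2)\Big).$$
The bracket is $\lesssim\min(\sigma R,\sigma^2N)$. This is $\lesssim\mathcal R(R)$ by (2), taking $k=\min(\lfloor R/\sigma\rfloor,N)$. ∎

### G. Proof of Proposition 3

*Upper bound on $\mathcal V$.* We count eigenvalues by a Hilbert–Schmidt argument, in the manner of [20]; related Schatten bounds appear in [21]. Let $\Gamma$ be the zero set. Choose a smooth cutoff $\vartheta$ equal to 1 near $\Gamma$, supported where the level sets of $\hat h$ are regular with nonzero curvature. Choose a Schwartz function $\omega$ with $\omega(0)=1$ and spectrum in $[1,2]$.

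For $0<t\le1$, let $g$ have transfer function $\vartheta\,\omega(\hat h/t)$. Then $|1-\hat g|\lesssim|\hat h|/t$ and $\|g\|^2\lesssim t$. Also $\|g\|_\infty\lesssim t^2$, for the following reasons.

- For $|i|\ge c/t$, use the coarea formula and the $O(|i|^{-1})$ decay of Fourier transforms of smooth measures on the level surfaces.
- For $|i|\le c/t$, expand $\omega$ in its Fourier integral. The resulting phases have gradient $\gtrsim1/t$, so integration by parts applies.

Let $|S|\le k$. On the span of the eigenvectors of $H_S^{\mathrm T}H_S$ with eigenvalues at most $c't^2$, we have $\|g*v-v\|\le\|v\|/2$ if $c'$ is small. The dimension of this span is therefore at most
$$4\sum_{i,j\in S}|g(i-j)|^2\lesssim\min(kt,\ k^2t^4).$$
Summing over dyadic $t$ gives $\mathcal V(k)\lesssim k+\sum_t\min(k/t,k^2t^2)\lesssim k^{4/3}$.

*Lower bound on $\mathcal V$.* Take a cube of integer side $L\asymp k^{1/3}$ with $L^3\le k$. Modulate a smooth window on it by the $\gtrsim L^2$ frequencies of $L^{-1}\mathbb Z^3\cap I$ within $O(1/L)$ of $\Gamma$. After normalization, these vectors $u$ have Bessel bound $O(1)$ and satisfy $\|Hu\|\lesssim1/L$. Inequality (19) with $\psi_T=u_T$ gives $\mathcal V(k)\gtrsim L^4$. Bounded values of $k$ are covered by (2).

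*The $\ell_1$ minimizer.* Let $L=ck^{1/4}$ with $c$ small. Modulate a smooth window of size $L\times L\times L^2$ by a frequency $\xi_0\in\Gamma$, with the long axis normal to $\Gamma$ at $\xi_0$. Taylor's formula bounds $|\hat h|$ by $O(L^{-2})$ on the dual box, with quadratic growth outside it. The real or imaginary part of this function, suitably scaled, is therefore a $k$-sparse $x$ with
$$\|x\|=\sigma k^{3/2},\quad\|x\|_1\gtrsim\sqrt k\|x\|,\quad\|Hx\|\lesssim\frac{\|x\|}{\sqrt k},\quad\|H^{\mathrm T}Hx\|\lesssim\frac{\|x\|}k .$$

By Chebyshev's inequality, with probability at least $1/2$ we have both $\|H^{\mathrm T}b\|\ge c_2\sigma\sqrt N$ and $|\langle b,Hx\rangle|\le3\sigma\|Hx\|$. We work on this event. With $e=x-x_\lambda$, optimality reads
$$H^{\mathrm T}He+H^{\mathrm T}b=\tfrac\lambda2s,\qquad s\in\partial\|x_\lambda\|_1 .$$

If $\lambda\le c_2\sigma$, then $\|e\|\gtrsim\sigma\sqrt N\ge\sigma k^{3/2}$, since $k\le n$.

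If $\lambda>c_2\sigma$, use $\langle s,x\rangle\ge\|x\|_1-2\sqrt k\|e\|$. Either $\|e\|\gtrsim\|x\|=\sigma k^{3/2}$, or $\langle s,x\rangle\gtrsim\sqrt k\|x\|$. In the second case, pairing the optimality condition with $x$ gives
$$\sigma\sqrt k\lesssim\|e\|/k+\sigma/\sqrt k.$$
For large $k$, this again gives $\|e\|\gtrsim\sigma k^{3/2}$. ∎
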